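# Minimax-optimal Active Reconstruction of Arbitrary Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that scans an unknown object commonly moves to the view from which the most unexplored volume appears visible. This Next Best View (NBV) rule has been used for decades as a heuristic. Its predictions can be wrong in every round, because it cannot anticipate occlusion by surfaces it has not yet seen.

We prove that the rule is minimax optimal. For every object of surface area at most $A$ in the unit ball, in any fixed dimension, its first $T$ views miss only $O(k(1+A)/T)$ of the volume observed by the best $k$ views. The bound needs no prior, no smoothness and no resolution parameter, and no randomized algorithm achieves a better order. Without feedback, the worst-case regret is at least of order $1/\log\log T$. If surface area is the objective instead of volume, every algorithm needs $2^{\Omega(k)}$ views to compete with $k$ views, even on objects of bounded area.

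## 1 Introduction

Building a 3D model from depth images is a basic task in robotics and inspection. When each image is expensive, the camera should be placed according to what has already been measured. This is *active reconstruction*. Its central question is how many views are lost by not knowing the object in advance.

Yang (2023) studied this question for planar star-shaped objects drawn from a Gaussian process and obtained guarantees for individual decisions. That work conjectures that near-optimal surface coverage cannot be guaranteed for the reconstruction as a whole. It leaves three dimensions and general shapes open. It also observes that the *area* of the uncertain region is a better guide for choosing views than the *length* of a predicted boundary.

We show that this distinction, which is volume versus surface in 3D, decides the general problem. Consider cameras on a view sphere and objects of surface area at most $A$, where $A$ exceeds a constant.

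- To come within $\varepsilon$ of the volume observed by the best $k$ views, $\Theta(kA/\varepsilon)$ views are necessary and sufficient. The standard greedy rule attains this bound.
- A plan fixed in advance needs $\exp(\exp(\Omega(A/\varepsilon)))$ views, already for $k=1$.
- If $k$ views observe 99% of the surface, an algorithm may need $2^{\Omega(k)}$ views to observe more than 1% of it. For surface with solid material behind it, $O(k)$ greedy views suffice again.

The upper bound is short: every error in the predicted volume is the shadow of a newly observed piece of surface, and each piece is new only once. Most of the work goes into the lower bounds, which must hide many viewing directions using little surface area.

**Structure of the Paper.** Sections 2 and 3 cover background and related work. Section 4 defines the problem and Section 5 the algorithm. Section 6 states the results, and Section 7 concludes. All proofs are in Appendix A.

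## 2 Background

Fix $d\ge2$. We write $\operatorname{vol}$ for Lebesgue measure in $\mathbb R^d$ and $\operatorname{area}$ for $(d-1)$-dimensional Hausdorff measure. The closed unit ball is $B$, and $V=\operatorname{vol}(B)$. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

We use the area formula and two standard geometric facts. A 1-Lipschitz map does not increase area, and a convex body inside $B$ has boundary area at most $\operatorname{area}(\partial B)$.

From number theory we use the Chinese remainder theorem and Bertrand's postulate, which states that $(x,2x]$ contains a prime for every $x\ge1$.

## 3 Related Work

This section reviews guarantees for view planning and then credits the ideas behind our proofs.

### 3.1 Active Reconstruction

Choosing views by the amount of unexplored space goes back to Connolly (1985). Volumetric versions appear in González-Baños and Latombe (2002), Bircher et al. (2016) and Delmerico et al. (2018). The rule we analyze is theirs.

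Several analyses rest on submodularity (Nemhauser et al., 1978). Ly and Tsai (2018) analyze a greedy algorithm that is given the *true* gain of each view. Lauri et al. (2020) approximate a surrogate utility within one planning step. Neither bounds the loss from mispredicted occlusion. Yang (2023) does bound this loss, using the information gain technique of Srinivas et al. (2012). That bound is $\tilde O(T^{7/12})$, applies to planar Gaussian process objects, and has a constant proportional to the inverse square of the pixel width.

Other guarantees depend on the combinatorial size of the instance. Ghosh et al. (2008) explore a polygon with $r$ reflex vertices using $r+1$ views. Sen and Muralidhara (2012) cover an unknown set system of size $N$ with $O(\mathrm{OPT}\log^2N)$ queries. They may ask which sets contain a given element, which an exterior camera cannot do in general.

We know of no earlier resolution-independent guarantee against the best view plan for arbitrary unknown objects.

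### 3.2 Optimistic Planning and Collimators

Charging a failed optimistic plan to a newly found obstacle is familiar from navigation under the freespace assumption (Koenig et al., 2003). Bounding the regret of view selection by a sum of optimistic objective values follows Yang (2023). Guédon et al. (2022) relate surface coverage to volume integrals for regular surfaces, which is close in spirit to Corollary 6.2.

Stacks of grids that select directions are classical in X-ray astronomy (Oda, 1965; Saint-Hilaire et al., 2022). Sets with prescribed shadows underlie the digital sundial (Falconer, 1987). Our hard objects build on these ideas, and in addition control the total area and the information revealed by each image.

## 4 Problem Formulation

We define the setting and the regret, and then list the simplifications made.

### 4.1 General Setting

An *object* is a compact set $K\subseteq B$ with $\operatorname{area}(\partial K)\le A$.

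Let $\mathcal C$ be any nonempty set of camera poses. A pose $\theta$ has a center $c_\theta$ at distance at least 2 from the origin. It also has a *field of view* $\Phi_\theta$, a Borel set that is star-shaped about $c_\theta$, such as a cone of limited range. For compact $E$, let

$$o(\theta;E)=\{x\in B\cap\Phi_\theta:\ [c_\theta,x]\cap E=\emptyset\}.$$

The depth image from $\theta$ reveals the observed free space and the observed surface,

$$o(\theta)=o(\theta;K),\qquad s(\theta)=\{x\in K\cap\Phi_\theta:\ [c_\theta,x)\cap K=\emptyset\}\subseteq\partial K .$$

For a set of poses $\Theta$, we write $o(\Theta)$ and $s(\Theta)$ for the unions.

The *view sphere* is the pose space with all centers at distance exactly 2 and $\Phi_\theta=\mathbb R^d$. Our upper bounds hold for every $\mathcal C$, and our lower bounds hold for the view sphere.

An *algorithm* chooses $\theta_t$ from the images at $\theta_{1:t-1}$ and private randomness. It is *passive* if it ignores the images.

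### 4.2 Objective and Regret

The volume and surface utilities are

$$F(\Theta)=\operatorname{vol}(o(\Theta)),\qquad S(\Theta)=\operatorname{area}(s(\Theta)).$$

The marginal utility is $F(\Theta\mid\Theta')=\operatorname{vol}(o(\Theta)\setminus o(\Theta'))$. The *regret* against $k$ views chosen with full knowledge of $K$ is

$$R_k(T)=\sup_{|\Theta|\le k}F(\Theta)-F(\theta_{1:T}).$$

As in Yang (2023), the *cumulative individual regret* compares each decision with the true NBV:

$$R_{ind}(T)=\sum_{t=1}^T\Big(\sup_\theta F(\theta\mid\theta_{1:t-1})-F(\theta_t\mid\theta_{1:t-1})\Big).$$

### 4.3 List of Simplifications

- **(S1)** Cameras keep a distance from the bounding ball. Replacing 2 by another number above 1 changes only the constant in the upper bound.
- **(S2)** The cost is the number of views. Travel and computation are free.
- **(S3)** Images have unlimited angular resolution. Depths are exact, except in Corollary 6.1.
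- **(S4)** Objects may be disconnected and may contain arbitrarily fine sheets of zero thickness. The lower bounds use this freedom, so they concern guarantees that are uniform in the resolution.

## 5 Algorithm Design

The algorithm consists of a map, an objective function and a greedy decision rule.

### 5.1 Design of the Objective Function

**Definition 5.1 (Valid Map).** A valid map consists of increasing compact sets $O_t$ (occupied) and increasing Borel sets $N_t$ (known). They satisfy $O_0=N_0=\emptyset$ and

$$s(\theta_t)\subseteq O_t,\qquad o(\theta_t)\subseteq N_t .$$

The *exact map* takes $O_t=\overline{s(\theta_{1:t})}$ and $N_t=o(\theta_{1:t})$.

The objective is the unknown volume that would be visible if all unknown space were free:

$$F_u(\theta\mid\theta_{1:t})=\operatorname{vol}\big(o(\theta;O_t)\setminus N_t\big).$$

It is nonincreasing in $t$. For the exact map we have $O_t\subseteq K$, and hence

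$$F(\theta\mid\theta_{1:t})\le F_u(\theta\mid\theta_{1:t}).\tag{5.1}$$

### 5.2 Greedy Algorithm Design

**Definition 5.2 (Greedy Algorithm).** For $\gamma\in(0,1]$, a $\gamma$-greedy algorithm selects poses with

$$F_u(\theta_t\mid\theta_{1:t-1})\ge\gamma\sup_{\theta\in\mathcal C}F_u(\theta\mid\theta_{1:t-1}).$$

The algorithm does not need to know $k$, $T$ or $A$.

## 6 Theoretical Analysis

We first prove the guarantee for the greedy algorithm and then its optimality. Afterwards we turn to passive algorithms and to surface coverage.

### 6.1 Tools for the Analysis

Let $\kappa=(3^d-1)/d$.

**Lemma 6.1 (Shadow Volume).** Let $E\subseteq B$ be Borel and let $\theta$ be a pose. The points $x\in B$ for which $[c_\theta,x]$ meets $E$ have volume at most $\kappa\operatorname{area}(E)$.

**Lemma 6.2 (Cost of Optimism).** For every sequence of poses and every valid map,

$$\sum_{t=1}^TF_u(\theta_t\mid\theta_{1:t-1})\le F(\theta_{1:T})+\kappa\,S(\theta_{1:T}).$$

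*Proofs.* Appendix A.1.

Surface area thus takes the role that information gain has in the Gaussian process analysis.

### 6.2 Guarantee for the Greedy Algorithm

**Theorem 6.1 (Near-Optimality).** A $\gamma$-greedy algorithm with a valid map satisfies, for every object and every $T\ge1$,

$$\sup_\theta F_u(\theta\mid\theta_{1:T})\le\varepsilon_T:=\frac{V+\kappa A}{\gamma T}.$$

With the exact map, it satisfies simultaneously for all $k$

$$R_k(T)\le\sup_{|\Theta|\le k}F(\Theta\mid\theta_{1:T})\le k\,\varepsilon_T .$$

If in addition $\gamma=1$, then $R_{ind}(T)\le\kappa A$ for all $T$.

*Proof.* Appendix A.1.

In particular, suppose some $k$ views observe all of $B\setminus K$. Then the model $B\setminus o(\theta_{1:T})$ contains $K$ and exceeds it by volume at most $k\varepsilon_T$.

The same bound holds under depth noise, provided the competing sight lines keep some clearance.

**Corollary 6.1 (Noisy Depths).** Suppose each returned depth has an arbitrary error of at most $\delta$, and rays without a return are reported correctly. Call a point *certified* if it lies more than $\delta$ in front of a measured point or on a ray without a return. Let $O_t$ be the closed $\delta$-neighborhood of the measured points, and let $N_t$ consist of $O_t$ and the certified points.

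Let $K_{2\delta}$ be the closed $2\delta$-neighborhood of $K$ and let $|\Theta|\le k$. After $T$ $\gamma$-greedy views, all but volume $k\varepsilon_T$ of $\bigcup_{\theta\in\Theta}o(\theta;K_{2\delta})$ is certified.

The bound also covers surface that has material behind it.

**Corollary 6.2 (Solid Surfaces).** Let $\partial K$ be piecewise $C^1$. Let $s_{\beta,\tau}(\theta)$ consist of the points of $s(\theta)$ at which the cosine of the incidence angle is at least $\beta$, and after which the ray runs for length $\tau$ inside $\Phi_\theta\cap\operatorname{int}K$. For $|\Theta|\le k$, a $\gamma$-greedy algorithm with the exact map satisfies

$$\operatorname{area}\Big(\bigcup_{\theta\in\Theta}s_{\beta,\tau}(\theta)\setminus O_T\Big)\le\frac{k\,\varepsilon_T}{\beta\tau}.$$

*Proofs.* Appendix A.1.

### 6.3 Optimality of the Greedy Algorithm

In the following lower bounds, the algorithm may depend on $k$, $T$ and $A$. Expectations are over its randomness.

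**Theorem 6.2 (Matching Lower Bound).** There are $c,A_0>0$, depending only on $d$, with the following property. For all $k,T\ge1$, all $A\ge A_0$ and every algorithm on the view sphere, some object of area at most $A$ has

$$\mathbb E\,R_k(T)\ge c\min\{1,\ kA/T\}.$$

*Proof.* Appendix A.3.

Together with Theorem 6.1, this shows that the minimax regret is $\Theta(\min\{1,kA/T\})$, jointly in all three parameters.

### 6.4 Active vs. Passive Reconstruction

**Theorem 6.3 (Passive Lower Bound).** There are $c,A_0>0$, depending only on $d$, with the following property. For all $T\ge16$, all $A\ge A_0$ and every passive algorithm on the view sphere, some object of area at most $A$ has

$$\mathbb E\,R_1(T)\ge c\min\{1,\ A/\log\log T\}.$$

*Proof.* Appendix A.5.

### 6.5 Volume vs. Surface Coverage

**Theorem 6.4 (Hardness of Surface Coverage).** For every $\varepsilon\in(0,1)$ there are $A,c,k_0>0$, depending only on $d$ and $\varepsilon$, with the following property. Let $k\ge k_0$ and $T\le2^{ck}$. For every algorithm on the view sphere, there are an object $K$ of area at most $A$ and a set $\Theta$ of $k$ poses such that

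$$S(\Theta)\ge(1-\varepsilon)\operatorname{area}(\partial K),\qquad \mathbb E\,S(\theta_{1:T})\le\varepsilon\operatorname{area}(\partial K).$$

The first inequality holds even if only incidence angles of at most $\varepsilon$ are counted.

*Proof.* Appendix A.6.

For general objects, this confirms the impossibility conjectured by Yang (2023), even when the algorithm has exponentially more views than the optimum. The theorem makes no claim about star-shaped objects. It also shows that the thickness assumption in Corollary 6.2 cannot be dropped.

### 6.6 Summary

The table gives the worst-case number of views needed to come within $\varepsilon$ of the best $k$ views, for small $\varepsilon$ and sufficiently large $A$.

| Objective | Algorithm | Number of views |
|---|---|---|
| volume | greedy | $O(kA/\varepsilon)$ |
| volume | any | $\Omega(kA/\varepsilon)$ |
| volume | passive | $\exp(\exp(\Omega(A/\varepsilon)))$ |
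| solid surface | greedy | $O(kA/(\beta\tau\varepsilon))$ |
| surface | any | $2^{\Omega(k)}$ |

## 7 Conclusion

**Contributions.** We determined the minimax regret of volumetric object reconstruction and showed that the usual greedy rule attains it. Feedback gives a doubly exponential advantage in the worst case. Surface coverage admits no comparable guarantee without further assumptions. These are worst-case results, and we report no experiments.

**Future Work.** Theorems 6.3 and 6.4 have no matching upper bounds. We do not know whether the regret in either setting can tend to zero uniformly over objects of bounded area. For passive algorithms, a positive answer would imply Szemerédi's theorem (Remark A.1). It also remains open to include travel costs.

## Appendix A: Proofs

### A.1 Upper Bounds

**Proof of Lemma 6.1.** Let $r=|c_\theta|_2-1\ge1$. The ball $B$ lies between the spheres of radii $r$ and $r+2$ about $c_\theta$. Radial projection of $B$ onto the inner sphere is the nearest-point projection onto a ball, so it is 1-Lipschitz. The image of $E$ therefore has area at most $\operatorname{area}(E)$.

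The shadow of $E$ lies in the cone over this image. Between the two spheres, that cone has volume at most

$$\operatorname{area}(E)\int_0^2(1+h/r)^{d-1}\,dh\le\kappa\operatorname{area}(E).\qquad\blacksquare$$

**Proof of Lemma 6.2.** Let $E_t=s(\theta_t)\setminus s(\theta_{1:t-1})$ and take $x\in o(\theta_t;O_{t-1})\setminus N_{t-1}$.

If $[c_{\theta_t},x]$ misses $K$, then $x\in o(\theta_t)\setminus o(\theta_{1:t-1})$. Otherwise, the first point of $K$ on this segment belongs to $s(\theta_t)$. That point is not in $O_{t-1}\supseteq s(\theta_{1:t-1})$, so it belongs to $E_t$. Lemma 6.1 gives

$$F_u(\theta_t\mid\theta_{1:t-1})\le F(\theta_t\mid\theta_{1:t-1})+\kappa\operatorname{area}(E_t).$$

The sets $E_t$ partition $s(\theta_{1:T})$, so summing over $t$ proves the claim. ∎

**Proof of Theorem 6.1.** By monotonicity of $F_u$, the greedy rule and Lemma 6.2,

$$\gamma T\sup_\theta F_u(\theta\mid\theta_{1:T})\le\sum_{t=1}^TF_u(\theta_t\mid\theta_{1:t-1})\le V+\kappa A .$$

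For the exact map and $|\Theta|\le k$, inequality (5.1) yields

$$F(\Theta)-F(\theta_{1:T})\le F(\Theta\mid\theta_{1:T})\le\sum_{\theta\in\Theta}F_u(\theta\mid\theta_{1:T})\le k\varepsilon_T .$$

For $\gamma=1$, inequality (5.1) and Lemma 6.2 give

$$R_{ind}(T)\le\sum_{t=1}^TF_u(\theta_t\mid\theta_{1:t-1})-F(\theta_{1:T})\le\kappa A.\qquad\blacksquare$$

**Proof of Corollary 6.1.** Each true hit is within $\delta$ of its measurement. Each point in front of it is either certified or also within $\delta$ of the measurement. Hence the map is valid.

Since $O_T\subseteq K_{2\delta}$, the uncertified part of $o(\theta;K_{2\delta})$ lies in $o(\theta;O_T)\setminus N_T$. By Theorem 6.1 it has volume at most $\varepsilon_T$. Sum over $\theta\in\Theta$. ∎

**Proof of Corollary 6.2.** Let $E=s_{\beta,\tau}(\theta)\setminus O_T$. We have $O_T\subseteq\partial K$ and $N_T\cap K=\emptyset$. So the piece of ray of length $\tau$ behind each $x\in E$ lies in $o(\theta;O_T)\setminus N_T$.

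The map from $x\in E$ to its viewing direction is injective and has Jacobian at least $\beta|x-c_\theta|_2^{1-d}$. Integration in polar coordinates shows that the pieces fill volume at least $\beta\tau\operatorname{area}(E)$. This volume is at most $\varepsilon_T$. Sum over $\theta\in\Theta$. ∎

### A.2 Common Setup for the Lower Bounds

Every hard object is a solid ball with one narrow shaft, across which we place perforated screens. We draw the object at random and bound the average performance of each deterministic algorithm. Averaging then gives a fixed hard object for each randomized algorithm.

Put $p=d-1$. From now on, $|\cdot|$ is the maximum norm, the *radius* of a cube is half its side, and $\|x\|$ is the distance from $x$ to the integer lattice in this norm.

We often use the following counting fact. If a set in $\mathbb R^p$ has period $P$ in each coordinate and density $\alpha$, it fills a fraction between $2^{-p}\alpha$ and $2^p\alpha$ of any axis-parallel cube of side at least $P$.

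**The shaft.** Write points as $(y,z)\in\mathbb R^p\times\mathbb R$. For $z>-2$, use the projective coordinates

$$u=\frac y{z+2},\qquad w=\frac{z+1}{z+2}.$$

The line $y=-\sigma+\xi(z+2)$ becomes $u=\xi-\sigma+\sigma w$. We call $\sigma$ its *slope*. Fix parameters

$$0<\zeta\le\frac1{16},\qquad0<\rho\le\frac\zeta{12p}.$$

The *shaft* is the open pyramid $Z=\{z>-2,\ |u|<\rho,\ w<1/2\}$, and the *housing* is $K_0=B\setminus Z$. By convexity of $Z\cap B$,

$$\operatorname{area}(\partial K_0)\le A_1:=2\operatorname{area}(\partial B).$$

We take $A_0=2A_1$.

A *screen* is a closed subset of a cross-section $\overline Z\cap\{w=w_0\}$ with $2\zeta\le w_0<1/2$. Periodic patterns are always restricted to the cross-section.

On $Z\cap B$ we have $0\le w<1/2$ and $1\le z+2\le2$. The volume element is $(z+2)^{d+1}du\,dw$, and the area element of a screen is $(z+2)^pdu$. Up to constants depending only on $d$, we may therefore measure both in the coordinates $(u,w)$.

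A *ray of $\theta$* is a segment that avoids $K_0$ and runs from $c_\theta=(y_0,z_0)$ to a point of $Z$ with $w\ge2\zeta$. Put $\sigma_\theta=-y_0$. The next lemma shows that all rays of one camera have nearly this slope.

**Lemma A.1 (Slopes).**

(a) If $\theta$ has a ray of slope $\sigma$, then $z_0<0$, $|\sigma|\le1/6$ and $|\sigma-\sigma_\theta|\le|\sigma|^2$.

(b) Let $z_0<0$ and $|\sigma_\theta|\le\rho$. Every point of $Z$ with $w\ge2\zeta$ and $|u|<\rho-|\sigma_\theta|$ is the endpoint of a ray of $\theta$. This ray has $|\xi|\le6\rho$ and $|\sigma-\sigma_\theta|\le|\sigma_\theta|^2$.

*Proof.* If $z_0<0$, the equation of the sphere gives $z_0+2=|y_0|_2^2/(2-z_0)\le p|\sigma_\theta|^2/2$. A line through $c_\theta$ with $|\xi|\le1/(4p)$ thus satisfies

$$|\sigma-\sigma_\theta|=|\xi|(z_0+2)\le|\sigma_\theta|^2/8.\tag{A.1}$$

(a) The closure of $Z\cap\{w>\zeta\}$ lies in $B$, because there $|y|_2^2+z^2\le4p\rho^2+1-\zeta<1$. Its boundary belongs to $K_0$, except for the front face at $w=\zeta$. The ray must cross that face, so $z_0<0$.

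We have $|u|<\rho$ at both $w=\zeta$ and $w=2\zeta$. Hence $|\sigma|\le2\rho/\zeta\le1/6$ and $|\xi|\le3\rho/\zeta\le1/(4p)$. Since $|\sigma_\theta|\le2$, inequality (A.1) gives $|\sigma_\theta|\le4|\sigma|/3$. Substituting this back into (A.1) proves the claim.

(b) The endpoint has $|y-y_0|\le3\rho$ and $z-z_0\ge1/2$. So $|\xi|\le6\rho$, and (A.1) applies. In particular $|\sigma|\le2|\sigma_\theta|$, so the segment has $|u|<\rho$ wherever $w\ge0$. The rest of the segment is outside $B$. ∎

**Lemma A.2 (Search).** Suppose several groups have $L$ positions each, and one position per group is marked, uniformly and independently. A strategy that adaptively inspects at most $m$ positions finds at most $4m/L$ marks in expectation.

*Proof.* If fewer than $L/2$ positions of a group have been inspected, the next inspection there finds a new mark with probability at most $2/L$. Such inspections contribute at most $2m/L$ in expectation. All other discoveries occur in groups with at least $L/2$ inspections, and there are at most $2m/L$ such groups. ∎

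### A.3 Theorem 6.2 (Matching Lower Bound)

The screens in this construction read the digits of a ray's slope one at a time. About $kL$ slopes are candidates for passing, and about $k$ of them do pass. One image tests at most two candidates.

**Proof Step 1 (Construction).** Let $L\ge2$ be an integer and set

$$n=\lfloor k^{1/p}\rfloor,\quad q=100n,\quad\eta=\frac1{8q},\quad G=\{2n,\dots,3n-1\}^p,\quad H=q^{3L}.$$

Use the coordinates $(x,h)=(H/\zeta)(u,\,w-2\zeta)$, which preserve slopes. The *chamber* is the part of $Z$ with $h>H$, that is, with $w>3\zeta$. The parameters will satisfy

$$H\rho/\zeta\ge1,\qquad q^{-2L}\le\rho/2,\qquad q^{-L}/\zeta\le\eta/4.\tag{A.2}$$

Insert the following $4L+2$ screens, each opaque outside its holes.

- The *entrance* at $h=0$ has the holes $\{\|x\|<\eta\}$.
- *Digit screen* $j$ lies at $h=q^j$, for $0\le j\le3L$. It has the central holes $\{\|x\|<\eta\}$. For $2L\le j<3L$ and $g\in G$, the set $\{\|x-g/q\|<\eta\}$ on this screen is the *window* $(j,g)$. A window is a hole if it is declared open.
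- *Guard* $j$ lies at $h=b_j:=1+q+\dots+q^j$, for $2L\le j<3L$. Its holes are given by $x_1\in(-0.01,0.035)+\mathbb Z$. The last guard instead uses $x_1\in(0.01,0.035)+\mathbb Z$.

For each $g\in G$ independently, open the window $(j,g)$ for one uniformly random $j$. This opens $n^p\le k$ windows. Write $\sigma_{j,g}=gq^{-j-1}$.

**Proof Step 2 (Which rays pass).** Consider an unobstructed ray that arrives at a central hole or a window of digit screen $j$. Let $g_0,\dots,g_j$ be its digits, where $g_i=0$ at a central hole and $g_i=g$ at the window $(i,g)$. We claim that

$$\Big|\sigma-\sum_{i\le j}g_iq^{-i-1}\Big|<2\eta q^{-j}.\tag{A.3}$$

Put $e=q^j(\sigma-\sum_{i<j}g_iq^{-i-1})$. Then $|e|<1/4$, by Lemma A.1(a) for $j=0$ and by induction otherwise. Also $e\equiv\sigma q^j$ modulo $\mathbb Z^p$. Comparing the positions of the ray at $h=0$ and $h=q^j$ gives $\|e-g_j/q\|<2\eta$. Since $|e-g_j/q|<1/2$, the nearest lattice point is $0$. This proves (A.3).

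Now let $\nu$ be the number of nonzero digits among $g_0,\dots,g_j$. Modulo 1, the number $q^{-i-1}b_j$ lies in $[1/q,1/(q-1))$ for $i\le j$. Each nonzero digit therefore contributes between $0.02$ and $0.03$ to $x_1(b_j)$. The entrance position and the error in (A.3) together contribute less than $\eta+2\eta q/(q-1)<0.004$. Thus

$$x_1(b_j)\in(0.02\nu-0.004,\ 0.03\nu+0.004)+\mathbb Z .$$

A ray with $\nu=1$ passes every guard. A ray with $\nu=2$ is stopped. A ray with $\nu=0$ is stopped only by the last guard. So no ray meets more than two windows, and every ray that reaches the chamber passes exactly one.

**Proof Step 3 (What the algorithm observes).** A ray that meets a window has $g_0=\dots=g_{2L-1}=0$, so $|\sigma|<q^{-2L}$ by (A.3). Lemma A.1(a) gives $|\sigma-\sigma_\theta|\le q^{-4L}\le\eta/H$. If its first window is $(j,g)$, then

$$|\sigma_\theta-\sigma_{j,g}|<3\eta q^{-j}.$$

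These cubes around the points $\sigma_{j,g}$ are pairwise disjoint. For equal $j$, their centers are at least $8\eta q^{-j}$ apart. For different $j$, their first coordinates lie in the disjoint intervals $q^{-j}(0.016,0.034)$.

Hence $\theta$ determines the only possible first window. The same argument applied to $\sigma_\theta-\sigma_{j,g}$ determines the only possible second window. The whole image from $\theta$ depends only on whether these two windows are open. By Lemma A.2, $T$ views find at most $8T/L$ open windows in expectation.

A ray that reaches the chamber through $(j,g)$ has $|\sigma-\sigma_{j,g}|<2\eta/H$, by (A.3) at the last digit screen. Since $h<H/(2\zeta)$, the ray stays in the set

$$\{\|x-\sigma_{j,g}h\|<2\eta/\zeta\}.$$

Within the chamber, this set has volume at most $C\rho^p(\eta/\zeta)^p\le C\rho^p\zeta^{-p}/k$. The free space outside the chamber has volume at most $C\rho^p\zeta$. Therefore

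$$\mathbb E\,F(\theta_{1:T})\le C_1\rho^p\Big(\zeta+\frac{\zeta^{-p}\,T}{kL}\Big).\tag{A.4}$$

**Proof Step 4 (What $k$ views observe).** Let $U_{j,g}$ be the set of chamber points with $|u|<\rho/2$ and $\|x-\sigma_{j,g}h\|<\eta/2$. We claim that if $(j,g)$ is open, the camera with $\sigma_\theta=\sigma_{j,g}$ and $z_0<0$ observes all of $U_{j,g}$.

By Lemma A.1(b) and (A.2), the ray to a point of $U_{j,g}$ has $|\sigma-\sigma_{j,g}|\le q^{-4L}$. It therefore satisfies $\|x(h)-\sigma_{j,g}h\|<3\eta/4$ at every screen. The vector $\sigma_{j,g}q^i$ is integral for $i>j$, equals $g/q$ for $i=j$, and has norm below $\eta/4$ for $i<j$. So the ray passes the entrance and the digit screens. By Step 2 it also passes the guards.

It remains to control the overlap of these sets. Call a height $h$ *regular for $j$* if $\|rhq^{-j-1}\|\ge\eta$ for all integers $1\le r<n$. At such a height, the sets $U_{j,g}$ with $g\in G$ are disjoint. The irregular heights have period $q^{j+1}\le H$ and density at most $2\eta n=1/400$. The chamber is longer than $H$, so at least half of its heights are regular.

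Let $U'_{j,g}$ be the part of $U_{j,g}$ at heights regular for $j$. Then $\operatorname{vol}(U'_{j,g})\ge c\eta^p\rho^p$, and each point lies in at most $L$ of these sets. A point lying in $m$ of them lies in one with an open window with probability at least $1-e^{-m/L}\ge m/(2L)$.

Place one camera for each open window. Since $n\eta=1/800$, integration gives

$$\mathbb E\sup_{|\Theta|\le k}F(\Theta)\ge\frac1{2L}\sum_{j,g}\operatorname{vol}(U'_{j,g})\ge c_1\rho^p .\tag{A.5}$$

**Proof Step 5 (Parameters).** The constants $c_1$ and $C_1$ depend only on $d$. Choose

$$\zeta=\min\Big\{\frac1{16},\frac{c_1}{4C_1}\Big\},\qquad L=\max\Big\{L_0,\Big\lceil\frac{4C_1T}{c_1\zeta^pk}\Big\rceil\Big\},\qquad\rho^p=c_2\min\Big\{1,\frac AL\Big\}.$$

For small $c_2=c_2(d)$, we have $\rho\le\zeta/(12p)$, and the total area is at most $A_1+C\rho^pL\le A$. Since $q\ge100$ and $\rho^p\ge c_2/L$, a large $L_0=L_0(d)$ ensures (A.2).

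By (A.4) and (A.5), the average regret is at least $c_1\rho^p/2\ge c\min\{1,kA/T\}$. ∎

### A.4 A Sieve for Lines

The two remaining proofs use screens that force the slope of a line to be nearly divisible by a large integer. This integer is doubly exponential in the area spent.

Let $Q_0=1$. For $i\ge1$, let $r_i$ be the largest prime with $r_i\le Q_{i-1}+1$, and put $Q_i=r_iQ_{i-1}$. The sequence of primes begins $2,3,7,43$. Bertrand's postulate gives $r_i>Q_{i-1}/2$. Hence the primes increase strictly, and

$$Q_{n+1}\ge Q_n^2/2,\qquad Q_n\ge2\cdot3^{2^{n-2}}\quad(n\ge2).$$

Moreover $\sum_{i\ge4}1/r_i<1/8$, so $\prod_i(1-1/r_i)\ge\frac27\cdot\frac78=\frac14$. Call $a\in\mathbb Z^p$ *$n$-good* if all its coordinates are coprime to $Q_n$. The $n$-good points have density at least $4^{-p}$.

From now on let $\eta=1/16$. In coordinates $(x,h)\in\mathbb R^p\times[0,1]$, the *sieve* $\Sigma_n$ consists of the following screens.

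- At $h=0$ and $h=1$, there are screens with the holes $\{\|x\|<\eta\}$.
- At $h=j/Q_{i-1}$, for $1\le i\le n$ and $0\le j<r_i$, there are opaque closed cubes of radius $\eta$. Their centers are the lattice points that have a coordinate divisible by $r_i$.

All these screens have period $Q_n$, and their densities sum to at most $2+pn$.

**Lemma A.3 (Sieve).** A line $x(h)$ avoids $\Sigma_n$ if and only if there are an $n$-good $a$ and an $m\in Q_n\mathbb Z^p$ with $|x(h)-a-mh|<\eta$ on $[0,1]$.

*Proof.* A line that passes the two outer screens is within $\eta$ of lattice points $a$ and $a+m$ at $h=0$ and $h=1$. By convexity it is within $\eta$ of $a+mh$ on $[0,1]$. The cubes at $h=0$ force $a$ to be $n$-good.

Suppose inductively that $m=Q_{i-1}v$ with $v\in\mathbb Z^p$. At $h=j/Q_{i-1}$, the line is within $\eta$ of $a+jv$. If a coordinate of $v$ is nonzero modulo $r_i$, that coordinate of $a+jv$ vanishes modulo $r_i$ for some $j<r_i$, and the line is stopped. Hence $m\in Q_i\mathbb Z^p$.

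Conversely, let $a$ be $n$-good and $m\in Q_n\mathbb Z^p$. Then $a+jm/Q_{i-1}$ is a lattice point congruent to $a$ modulo $r_i$. So the line meets no cube, and it also passes the outer screens. ∎

The *collimator* $\Gamma_n$ is the sieve $\Sigma_n$ placed in the shaft by

$$x=Q_n\frac{u+\rho\mathbf 1}{2\rho},\qquad h=\frac{w-2\zeta}\zeta .$$

The cross-section becomes $(0,Q_n)^p$. A passing ray has $a\in[1,Q_n-1]^p$ and $a+m\in[0,Q_n]^p$, which forces $m=0$.

Thus a ray passes $\Gamma_n$ exactly if, for $0\le h\le1$, it stays in one *column* $\{|x-a|<\eta\}$ with $n$-good $a$. The columns fill at least a fraction $32^{-p}$ of the cross-section. Every passing ray satisfies

$$|\sigma|\le\frac{4\eta\rho}{\zeta Q_n}\le\frac1{Q_n}.\tag{A.6}$$

### A.5 Theorem 6.3 (Passive Lower Bound)

*Proof.* Let $K$ be a uniformly random rotation of $K_0\cup\Gamma_n$, with $n\ge2$. Its area is at most $A_1+C\rho^pn$. The camera at the apex of the shaft has rays of slope zero and observes all columns to the bottom. Its utility is at least $c_1\rho^p$.

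By (A.6) and Lemma A.1(a), a camera observes a point of the shaft with $w>3\zeta$ only if $z_0<0$ and $|\sigma_\theta|\le2/Q_n$. For a pose chosen independently of the rotation, this has probability at most $C/Q_n$. Hence

$$\mathbb E\,F(\theta_{1:T})\le C_1\rho^p(\zeta+T/Q_n).$$

Both $c_1$ and $C_1$ depend only on $d$. Take $\zeta=\min\{1/16,c_1/(4C_1)\}$, and take the least $n\ge2$ with $Q_n\ge4C_1T/c_1$. Then $n\le C\log\log T$.

Finally let $\rho^p=c_2\min\{1,A/n\}$ with small $c_2=c_2(d)$. The area is at most $A$, and the average regret is at least $c_1\rho^p/2\ge c\min\{1,A/\log\log T\}$. ∎

**Remark A.1.** Szemerédi (1975) proved that subsets of $\{1,\dots,N\}$ without a nonconstant $m$-term arithmetic progression have size $o(N)$. Suppose instead that, for some $m\ge3$ and $\alpha>0$, such sets $E\subseteq\{1,\dots,N-1\}$ with $|E|\ge\alpha N$ existed for arbitrarily large $N$.

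Scale the cross-section to $(0,N)^p$. Replace $\Gamma_n$ by $m$ equally spaced screens with holes of radius $\eta$ around the points of $E^p$. The hole centers along a passing ray have integral second differences of norm below $4\eta$, so they form an arithmetic progression. It must be constant, which gives $|\sigma|\le1/N$.

The proof above then applies with $N$ in place of $Q_n$ and with $c_1$, $\zeta$, $\rho$ depending on $\alpha$. The area is bounded independently of $N$, so the passive regret stays bounded below for all $T$. Any proof that the passive minimax regret tends to zero for every $A$ would therefore prove Szemerédi's theorem.

### A.6 Theorem 6.4 (Hardness of Surface Coverage)

We build screens of area $O(\rho^p\log M)$ that admit only $M$ narrow ranges of slopes, called *channels*. Behind them are targets, each of which can be observed through one channel only.

**Proof Step 1 (Construction).** Let $\zeta=1/16$, $M=kL\ge2$ and $D=8^{M+4}$. Define the linear form

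$$\ell(v)=\sum_{i=1}^p(3D)^{i-1}v_i .$$

On $\{v\in\mathbb Z^p:|v|\le D\}$, it is injective and bounded in absolute value by $(3D)^p/2$. For $0\le j<M$, choose a prime $\pi_j\in(2^j(3D)^p,2^{j+1}(3D)^p]$. For $|v|\le D$ we then have

$$\ell(v)\equiv8^j\pmod{\pi_j}\iff v=8^je_1.\tag{A.7}$$

Let $\Pi=\prod_j\pi_j$, and let $n$ be least with $Q:=Q_n\ge\Pi$. Since $\log\Pi\le CM^2$, we have $n\le C\log M$. Put $Q'=Q_{n+1}$. From $Q'\ge Q^2/2$ and $Q\ge D$ we get

$$8^MQ/Q'\le1/2048.\tag{A.8}$$

Use the coordinates

$$x=Q'QD\,\frac{u+\rho\mathbf1}{2\rho},\qquad h=\frac{w-4\zeta}\zeta .$$

Write $\mu=dx/dh$ for the slope in these coordinates. It is a fixed multiple of $\sigma$. Insert three groups of screens.

1. The collimator $\Gamma_{n+1}$ occupies $-2\le h\le-1$. Its columns have radius $QD/16$ in the present coordinates.
2. The sieve $\Sigma_n$ occupies $0\le h\le1$.
3. The *filter* has one screen at each height $h=1+i/Q$ with $1\le i\le\Pi$. This screen consists of the closed unit cubes centered at those $b\in\mathbb Z^p$ for which $\ell(b)\equiv8^j(Q+i)\pmod{\pi_j}$ holds for all $j$.

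Each filter screen has period $\Pi$ and density $1/\Pi$. All screens together therefore have area at most $C\rho^p\log M$.

Let $P_j$ be the set of $n$-good points $a$ that lie within $QD/32$ of the axis of a column and satisfy $\pi_j\nmid\ell(a)$. The *target* $Y_j$ is the screen at height

$$h_j=2+\frac1{2\cdot8^jQ}$$

formed by the closed cubes of radius $\eta/2$ around the points $a+8^jQh_je_1$ with $a\in P_j$.

Around each column axis, consider a half-open cube of side $QD/16$. At least a fraction $4^{-p}$ of its lattice points are $n$-good. At most a fraction $2/\pi_j\le4^{-p}/2$ satisfy $\pi_j\mid\ell(a)$. Hence

$$c_1\rho^p\le\operatorname{area}(Y_j)\le C_1\rho^p .$$

Split the $M$ indices into $k$ groups of size $L$, and choose one index from each group uniformly and independently. The object consists of the housing, the three groups of screens and the $k$ chosen targets.

**Proof Step 2 (Which rays pass).** A ray that passes the collimator has $|\mu|<QD/8$ and $|\sigma|\le1/Q'$. If it also passes the sieve, it is within $\eta$ of a line $a+Qvh$ on $[0,1]$, with $a,v\in\mathbb Z^p$. Then $|\mu-Qv|<1/8$, so $|v|\le D$. By extrapolation, the ray stays within $5\eta<1/2$ of this line for $1\le h\le3$.

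Filter screen $i$ therefore stops the ray exactly if

$$\ell(a)+(\ell(v)-8^j)(Q+i)\equiv0\pmod{\pi_j}\quad\text{for all }j.$$

Suppose $v$ is none of the vectors $8^je_1$. Then (A.7) and the Chinese remainder theorem give such an $i\in\{1,\dots,\Pi\}$, so the ray is stopped. Every ray that passes the filter thus has $v=8^je_1$ for some $j$, which we call its channel. Conversely, a ray with $v=8^je_1$ and $\pi_j\nmid\ell(a)$ passes the filter.

A ray of channel $j$ cannot meet a target $Y_i$ with $i\ne j$. Indeed, $8^jQh_i\equiv8^{j-i}/2$ modulo 1. This number is an integer for $j>i$ and at most $1/16$ for $j<i$. So the ray has $\|x_1(h_i)\|\le5\eta+1/16=3/8$, whereas $\|x_1\|\ge15/32$ on $Y_i$.

**Proof Step 3 (What the algorithm observes).** Let $\mu_\theta$ be $\sigma_\theta$ expressed in the present coordinates. For a ray of $\theta$ in channel $j$, Lemma A.1(a) and (A.8) give

$$|\mu-\mu_\theta|\le|\sigma|\,|\mu|\le8^MQ/Q'<1/8 .$$

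Thus $|\mu_\theta-8^jQe_1|<1/4$, and $\theta$ determines $j$. The image from $\theta$ depends only on whether this one target is present, and it shows no other target. By Lemma A.2, the expected number of targets of which the algorithm observes any part is at most $4T/L$.

**Proof Step 4 (What $k$ views observe).** Take the camera with $\mu_\theta=8^jQe_1$ and $z_0<0$. It has

$$|\sigma_\theta|=\frac{32\rho\,8^j}{Q'D}\le\frac\rho{Q'}.$$

Since $3\cdot8^jQ+1<QD/32$, every point within $\eta$ of $a+8^jQhe_1$, with $a\in P_j$ and $|h|\le3$, lies in the column of $a$. In particular $Y_j$ lies in the columns, whose $u$-distance from the walls exceeds $\rho/Q'$. So Lemma A.1(b) applies to every point of $Y_j$.

By (A.8), the ray to such a point has $|\mu-\mu_\theta|\le|\sigma_\theta|\,|\mu_\theta|\le1/2048$. For $-2\le h\le h_j$, it therefore stays within $\eta/2+5/2048<\eta$ of $a+8^jQhe_1$, for some $a\in P_j$.

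The ray passes the collimator because it stays in a column. It passes the sieve by Lemma A.3. It passes the filter and misses the other targets by Step 2. One camera thus observes all of $Y_j$, at incidence angles of at most $6\rho\sqrt p$. Hence $k$ cameras observe all chosen targets.

**Proof Step 5 (Parameters).** Put

$$A_2=\frac{4A_1}{c_1\varepsilon},\qquad\rho^p=\frac{A_2}k,\qquad L=\lceil2^{ck}\rceil .$$

The chosen targets have total area between $c_1A_2$ and $C_1A_2$. For small $c$ and large $k$, the rest of $\partial K$ has area at most

$$A_1+CA_2\frac{\log(kL)}k\le\frac{\varepsilon c_1A_2}2 .$$

So the total area is at most $A:=(c_1+C_1)A_2$, and the $k$ cameras of Step 4 observe at least a fraction $1-\varepsilon$ of it. For large $k$ we also have $\rho\le\zeta/(12p)$ and $6\rho\sqrt p\le\varepsilon$.

An algorithm with $T\le2^{ck}\le L$ views finds at most four targets in expectation. For large $k$, it therefore satisfies

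$$\mathbb E\,S(\theta_{1:T})\le\frac{\varepsilon c_1A_2}2+\frac{4C_1A_2}k\le\varepsilon c_1A_2 .$$

Every object in the family has $\operatorname{area}(\partial K)\ge c_1A_2$, which completes the proof. ∎
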